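# A Factor-Two Correlation Gap for Random Bases of Every Matroid, with Applications to Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference under matroid constraints replaces a log-submodular model by a maximum-entropy distribution over the bases. The guarantee of Djolonga, Jegelka and Krause for this method covers facility location objectives on direct sums of uniform and regular matroids. It rests on negative association, which fails for general matroids. We prove a substitute that holds for every homogeneous strongly log-concave distribution, and hence for weighted random bases of every matroid. It is a log-Sobolev inequality that controls the effect of conditioning on an element. We deduce that such a distribution attains, for every non-negative monotone submodular function, at least half the expected value of *any* distribution with the same marginals. Maximum-entropy rounding is therefore a constant-factor rounding scheme on all matroids. As a consequence, for every matroid and every monotone submodular objective $F$ with $F(\emptyset)=0$, the optimized Rényi bound lies between $\log\mathcal Z(F)$ and $\log\mathcal Z(2F)$. A randomized algorithm attains this guarantee up to an additive $\varepsilon$, in time polynomial in the number of elements, $1/\varepsilon$ and the largest singleton value.

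## 1 Introduction

Suppose that a receiver must collect $k$ coded packets to decode a message. The packets have to be linearly independent over $\mathbb F_2$, so the valid selections are the bases of a binary matroid. We would also like the packets to cover many servers and routes, which is a submodular preference. To describe all the good selections, we give each basis a probability proportional to the exponential of its utility. Exact inference in such models is intractable.

Djolonga, Jegelka and Krause [1] approximate these models by distributions in which the probability of a basis is proportional to a product of element weights. These are the maximum-entropy distributions for their marginals. For facility location objectives on direct sums of uniform and regular matroids, they obtain the log-partition function within a factor of $e/(e-1)$. Their proof uses that the approximating distributions are negatively associated, and so collect at least as much utility as independent sampling.

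This argument already breaks down in our example, because two elements of a random basis of a binary matroid can be positively correlated [2]. We now know how to sample and approximately normalize these distributions on every matroid [14]. The remaining question is whether they are *good*: can maximizing entropy destroy almost all of the submodular value that a vector of marginals allows? We show that it cannot. Our contributions are the following.

- A log-Sobolev inequality for homogeneous strongly log-concave distributions that is centered at a conditional mean (Theorem 1). It gives an approximate form of negative regression for all monotone events on every matroid (Theorem 2).
- A correlation gap of at most $2$ for all these distributions and all non-negative monotone submodular functions (Theorem 3). This is our main result. The distribution does not depend on the function, so the guarantee holds for all objectives at once.
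- A guarantee for the variational family and divergence of [1] on arbitrary matroids, for monotone submodular objectives given by a value oracle (Theorem 4).

We do not determine the best constant in Theorem 3. It lies between $e/(e-1)$ and $2$, and in the setting of [1] their factor remains the better one.

**Related work.** Independent rounding has correlation gap $e/(e-1)$ [6, 7]. The same bound holds under negative association, by Christofides and Vaggelatou [8], and under weak negative regression, by Qiu and Singla [9]. Feder and Mihail [3] proved the latter property for balanced matroids. Both conditions exclude any positively correlated pair. Swap rounding [10] works on every matroid, but it does not maximize entropy.

For general matroids, Huh, Schröter and Wang [4] showed that conditioning on one element at most doubles the probability of another. Anari and Dereziński [5] bounded the probability of containing a fixed set. Pairwise bounds alone cannot give our result, since even pairwise independence allows an unbounded gap [11]. We are not aware of a published constant bound for maximum-entropy rounding on general matroids.

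We build on the theory of log-concave polynomials [12, 13, 14], and in particular on the entropy contraction theorem of Cryan, Guo and Mousa [15]. Theorem 1 is similar in form to Wu's inequality for Poisson measures [16]. Upper bounds on partition functions from modular majorants go back to Djolonga and Krause [17]. The guarantees in [18, 19] are relative to the best mean-field bound, whereas ours are relative to the partition function itself.

## 2 Background — submodularity, matroids and log-concave distributions

Let $V=\{1,\dots,n\}$. We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $\boldsymbol\theta(S)$ for $\sum_{j\in S}\theta_j$. Throughout, $F:2^V\to[0,\infty)$ is monotone and submodular. Thus the gain $F(j\mid S)=F(S+j)-F(S)$ is non-negative and non-increasing in $S$. We normalize $F(\emptyset)=0$. For all $O,S\subseteq V$ we have [21]

$$F(O)\le F(S)+\sum_{j\in O}F(j\mid S).\tag{1}$$

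The *concave closure* $\widehat f(\boldsymbol\mu)$ is the largest expected value of $F$ over all distributions on $2^V$ with marginals $\boldsymbol\mu$. The *thinning* $S^{(t)}$ keeps each element of $S$ independently with probability $t$.

**Strong log-concavity.** Non-negative weights $b$ on the $k$-subsets of $V$, where $k\ge1$, have the generating polynomial $g(\mathbf z)=\sum_Xb(X)\prod_{i\in X}z_i$. They are *strongly log-concave* (SLC) if $g$ and its partial derivatives of all orders are each zero or log-concave on the positive orthant. In this paper SLC weights and distributions always live on sets of one size. We use two known facts.

**Fact 1** ([12, Thm. 4.2], [13, Thm. 2.10]). *The indicator of the bases of any matroid is SLC. Substituting linear forms with non-negative coefficients for the variables preserves strong log-concavity of a homogeneous polynomial.*

For a distribution $\rho$ on $k$-sets, let $\rho^\downarrow$ be the law of a sample after a uniformly random element is removed.

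**Fact 2** (Cryan, Guo and Mousa [15]). *If $\pi$ is an SLC distribution on $k$-sets and the support of $\rho$ is contained in that of $\pi$, then*

$$D_{\rm KL}(\rho^\downarrow\,\|\,\pi^\downarrow)\le(1-1/k)\,D_{\rm KL}(\rho\,\|\,\pi).$$

## 3 The problem and our approach

Fix SLC weights $b$ with non-empty support $\mathcal M$. The main example is the indicator of the bases of a matroid. By Fact 1, the weights may also absorb a modular term with coefficients of either sign. The model and the variational family are

$$\mathbb P(X)=\frac{b(X)e^{F(X)}}{\mathcal Z(F)},\qquad \mathbb Q_{\boldsymbol\theta}(X)=b(X)e^{\boldsymbol\theta(X)-A(\boldsymbol\theta)},$$

where $\mathcal Z(F)$ and $A(\boldsymbol\theta)$ normalize the two distributions. Every $\mathbb Q_{\boldsymbol\theta}$ is SLC and has marginals $\nabla A(\boldsymbol\theta)$. Put $H(\boldsymbol\theta)=A(\boldsymbol\theta)-\boldsymbol\theta^\top\nabla A(\boldsymbol\theta)$, which is the entropy of $\mathbb Q_{\boldsymbol\theta}$ when $b$ is an indicator. Each $\boldsymbol\theta$ gives a lower and an upper bound on $\log\mathcal Z(F)$:

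$$\mathcal L(\boldsymbol\theta)=\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F]+H(\boldsymbol\theta)=\log\mathcal Z(F)-D_{\rm KL}(\mathbb Q_{\boldsymbol\theta}\,\|\,\mathbb P),\tag{2}$$

$$\mathcal R(\boldsymbol\theta)=A(\boldsymbol\theta)+\max_{X\in\mathcal M}\big(F(X)-\boldsymbol\theta(X)\big)=\log\mathcal Z(F)+D_\infty(\mathbb P\,\|\,\mathbb Q_{\boldsymbol\theta}).\tag{3}$$

Here $D_\infty(\mathbb P\,\|\,\mathbb Q)=\log\max_{X\in\mathcal M}\mathbb P(X)/\mathbb Q(X)$ is the divergence minimized in [1].

To relate the two bounds, we must compare $\mathbb E[F]$ with the right side of (1). As in [6], reveal a sample in random order. Its value is the sum of the gains of its elements, and the gain of $j$ is measured *conditionally on $j$ being sampled*. In (1), the gains are measured without conditioning. Negative association says that the conditioning can only help. In its absence, we bound how much it can hurt.

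## 4 Negative dependence over the bases of any matroid

In this section $\mathbf X$ has an SLC distribution with marginals $\boldsymbol\mu$. For $j$ with $\mu_j>0$, let $\mathbf Y_j$ have the law of $\mathbf X-j$ given $j\in\mathbf X$. For $u,v>0$ let

$$d(u,v)=u\log(u/v)-u+v.$$

All proofs are in the appendix.

**Theorem 1.** *Let $f:2^V\to(0,\infty)$, and suppose that $p=\mathbb E f(\mathbf Y_j)$ is at most $\mathbb E f(\mathbf X)$. Then*

$$\mathbb E\,d\big(f(\mathbf X),p\big)\le\mathbb E\sum_{i\in\mathbf X}d\big(f(\mathbf X),f(\mathbf X-i)\big).\tag{4}$$

With $\mathbb Ef(\mathbf X)$ in place of $p$, this is a modified log-Sobolev inequality. Moving the center to $p$ adds exactly $d(\mathbb Ef(\mathbf X),p)$ to the left side. So conditioning can lower the mean of $f$ only as far as the slack in the log-Sobolev inequality permits. The proof adds a parallel copy of $j$ with a suitable weight and applies Fact 2 to the enlarged distribution.

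Applying (4) to $1+\epsilon f$ or $1-\epsilon f$ and letting $\epsilon\to0$ gives, for every real-valued $f$,

$$\mathbb E\big(f(\mathbf X)-\mathbb Ef(\mathbf Y_j)\big)^2\le\mathbb E\sum_{i\in\mathbf X}\big(f(\mathbf X)-f(\mathbf X-i)\big)^2 .$$

For the indicator of containing an element $i\ne j$, this is the bound $\Pr(i\in\mathbf X\mid j\in\mathbf X)\le2\mu_i$ of [4].

We need to handle arbitrary monotone events, and their indicators can make the right side of (4) large. We therefore average the indicator over all thinning rates. The increments of the averaged function sum to at most its value, whatever the rank. This leads to the next result.

**Theorem 2.** *For every non-increasing $h:2^V\to[0,\infty)$,*

$$\int_0^1\Big(1+\frac t4\Big)\mathbb E\,h\big(\mathbf Y_j^{(t)}\big)\,dt\ \ge\ \frac34\,\mathbb E\,h(\mathbf X)+\frac14\int_0^1\mathbb E\,h\big(\mathbf X^{(t)}\big)\,dt.\tag{5}$$

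*Moreover, $\int_0^1\mathbb E\,h(\mathbf Y_j^{(t)})\,dt\ge\frac89\,\mathbb E\,h(\mathbf X)$.*

The second inequality has a simple reading. Take a random basis containing $j$, order it randomly, and keep the elements before $j$. Any decreasing event holds for this set with at least $8/9$ of the probability that it has for an unconditioned basis. This is an approximate Feder–Mihail inequality that is valid for every matroid.

The weights in (5) are chosen so that the integrals cancel when we sum over $j$. Define the *context* $\mathbf S$ to be $\mathbf X$ with probability $3/4$, and otherwise $\mathbf X^{(U)}$ with $U$ uniform on $[0,1]$. The right side of (5) is then $\mathbb E\,h(\mathbf S)$.

**Theorem 3.** *For every SLC distribution and every monotone submodular $F$ with $F(\emptyset)=0$,*

$$\widehat f(\boldsymbol\mu)\ \le\ \mathbb E\Big[F(\mathbf S)+\sum_{j\in V}\mu_jF(j\mid\mathbf S)\Big]\ \le\ 2\,\mathbb E\,F(\mathbf X).\tag{6}$$

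Adding a non-negative constant to $F$ preserves (6). In particular, take any distribution over the bases of a matroid, and replace it by the maximum-entropy distribution with the same marginals. The latter is a limit of distributions $\mathbb Q_{\boldsymbol\theta}$ (see [12]). It therefore keeps at least half the expected value of every non-negative monotone submodular function.

No constant below $e/(e-1)$ is possible. Split $V$ into $k$ groups of size $m$, let $F$ count the groups that are hit, and let $\mathbf X$ be a uniform $k$-set. Then $\widehat f(\boldsymbol\mu)=k$, while $\mathbb EF(\mathbf X)/k\to1-1/e$ as $k,m\to\infty$.

## 5 Inference with the Rényi bound on any matroid

The middle term of (6) is the expected value of a modular upper bound on $F$ that we can sample. Averaging such bounds gives an algorithm. It is a stochastic form of the averaging schemes for regularized problems studied in [20].

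Start from $\boldsymbol\theta_0=\mathbf 0$, and repeat the following for $t=1,\dots,T$.

1. Draw $\mathbf X_t\sim\mathbb Q_{\boldsymbol\theta_{t-1}}$ and form its context $\mathbf S_t$.
2. Set $w_{t,j}=F(j\mid\mathbf S_t)$ for all $j\in V$.
3. Set $\boldsymbol\theta_t=\frac1t\sum_{s\le t}\mathbf w_s$.

Return $\boldsymbol\theta_T$ and the number $R=A(\boldsymbol\theta_T)+\frac1T\sum_{t\le T}F(\mathbf S_t)$. An iteration uses one sample and at most $n+1$ values of $F$. No decomposition of $F$ is needed.

**Theorem 4.** *Let $b$ be SLC and let $F$ be monotone submodular with $F(\emptyset)=0$. Put $\Delta=\max_jF(\{j\})$ and $\delta_T=k^2\Delta^2(1+\log T)/(2T)$. Every run satisfies $\log\mathcal Z(F)\le\mathcal R(\boldsymbol\theta_T)\le R$, and*

$$\mathbb E[R]\le\log\mathcal Z(2F)+\delta_T.\tag{7}$$

*If $b$ is the indicator of the bases of a matroid, then also*

$$\sup_{\boldsymbol\theta}\mathcal L(\boldsymbol\theta)\le\log\mathcal Z(F)\le\inf_{\boldsymbol\theta}\mathcal R(\boldsymbol\theta)\le2\sup_{\boldsymbol\theta}\mathcal L(\boldsymbol\theta).\tag{8}$$

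The chain (8) is the analogue of [1, Thm. 4] for all matroids and all monotone submodular objectives. In (7) the factor $2$ multiplies only $F$, and leaves the entropy and the base weights untouched. So (7) stays meaningful when the number of bases dominates $\mathcal Z$, or when modular costs make $\log\mathcal Z$ negative. It also bounds the divergence itself:

$$\inf_{\boldsymbol\theta}D_\infty(\mathbb P\,\|\,\mathbb Q_{\boldsymbol\theta})\le\log\mathcal Z(2F)-\log\mathcal Z(F).$$

Exact sampling and normalization are not required.

**Corollary 1.** *Let $b$ be the indicator of the bases of a matroid given by an independence oracle, and let $F$ be as in Theorem 4, given by a value oracle. In time polynomial in $n$, $\Delta$ and $1/\varepsilon$, one can compute $\boldsymbol\theta$ and $\widehat R$ such that, with probability at least $3/4$,*

$$\log\mathcal Z(F)\le\mathcal R(\boldsymbol\theta)\le\widehat R\le\log\mathcal Z(2F)+\varepsilon.$$

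## 6 Conclusion

Random bases of a matroid can have positive correlations, but they always retain half of the monotone submodular value that their marginals allow. Entropy contraction, the property behind fast sampling from these distributions, thus also makes them good variational approximations. The exact correlation gap, between $e/(e-1)$ and $2$, is left undetermined.

# A Proofs

*Proof of Theorem 1.* Both sides of (4) scale linearly with $f$, so assume $\mathbb Ef(\mathbf X)=1$. Then $0<p\le1$. Let $\pi$ be the law of $\mathbf X$, let $g$ be its generating polynomial, and let $\mathcal E$ be the right side of (4).

Introduce a new element $j'$ and put $c=(1-p)/(p\mu_j)$. Since $g$ is affine in $z_j$,

$$p\,g(z_1,\dots,z_j+cz_{j'},\dots,z_n)=p\,g(\mathbf z)+(1-p)\,z_{j'}\,\frac{\partial_jg(\mathbf z)}{\mu_j}.$$

This is the generating polynomial of a distribution $\pi'$ on $k$-subsets of $V+j'$. A sample from $\pi'$ is $\mathbf X$ with probability $p$, and $\mathbf Y_j+j'$ with probability $1-p$. By Fact 1, $\pi'$ is SLC.

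Let $\rho(X)=f(X)\pi(X)$, which is a distribution on sets that avoid $j'$. Then

$$K:=D_{\rm KL}(\rho\,\|\,\pi')=\mathbb E\Big[f(\mathbf X)\log\frac{f(\mathbf X)}p\Big].$$

For distributions $\alpha,\beta$ and a function $u\ge0$ that is positive on the support of $\alpha$, the inequality $\log x\le x-1$ gives

$$D_{\rm KL}(\alpha\,\|\,\beta)\ge\mathbb E_\alpha\log u-\mathbb E_\beta u+1.$$

Apply this to $\rho^\downarrow$ and $\pi'^\downarrow$, with $u(B)=f(B)/p$ if $j'\notin B$ and $u(B)=0$ otherwise. A sample $\mathbf Y_j+j'$ contributes to $\mathbb E_{\pi'^\downarrow}u$ only if $j'$ is the removed element. Hence

$$k\,\mathbb E_{\rho^\downarrow}\log u=\mathbb E\sum_{i\in\mathbf X}f(\mathbf X)\log\frac{f(\mathbf X-i)}p,\qquad k\,\mathbb E_{\pi'^\downarrow}u=\mathbb E\sum_{i\in\mathbf X}f(\mathbf X-i)+(1-p).$$

Using $k=\mathbb E\sum_{i\in\mathbf X}f(\mathbf X)$, we obtain

$$k\,D_{\rm KL}(\rho^\downarrow\,\|\,\pi'^\downarrow)\ge kK-\mathcal E-1+p.$$

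By Fact 2 the left side is at most $(k-1)K$. So $K-1+p\le\mathcal E$, which is (4). $\square$

The proof of Theorem 2 needs an elementary inequality.

**Lemma 1.** *Let $p>0$ satisfy $\Gamma:=p+p^2/8<1$. There is a $\lambda>0$ with the following two properties.*

*(a) $d(1,p)\ge\lambda(1-\Gamma)$.*

*(b) If $v\in(0,1)$ and finitely many numbers $\delta_i\in[0,1-v]$ sum to $v$, then*

$$d(v,p)-\sum_id(v,v+\delta_i)\ge\lambda\,(v/4-\Gamma).$$

*Proof.* Put $y_i=\delta_i/v$, $\Pi=\prod_i(1+y_i)$ and $\eta=v\log(v\Pi)$. Then $\sum_id(v,v+\delta_i)=v-v\log\Pi$, so (b) is equivalent to

$$p+\lambda\Gamma-sv+\eta\ge0,\qquad\text{where } s=2+\log p+\lambda/4.\tag{9}$$

**Lower bounds on $\eta$.** The $y_i$ sum to $1$, and each is at most $\bar y=(1-v)/v$.

- We always have $\Pi\ge2$, so $\eta\ge v\log(2v)$.
- Suppose $1/2\le v\le2/3$, so that $\bar y\in[1/2,1]$. The vector $(y_i)$ is majorized by $(\bar y,1-\bar y,0,\dots)$. Concavity of $\log(1+y)$ gives $\Pi\ge(1+\bar y)(2-\bar y)$, and so $\eta\ge v\log\frac{3v-1}v$. This bound is concave in $v$. It equals $0$ at $v=1/2$, and $\frac23\log\frac32>\frac4{15}$ at $v=2/3$.
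- Suppose $2/3\le v<1$. Concavity gives $\log\Pi\ge\log(1+\bar y)/\bar y$. Together with $\log(1/v)\ge2(1-v)/(1+v)$, this yields
$$\eta\ge\frac{v(2v-1)}{1-v}\log\frac1v\ge\frac{2v(2v-1)}{1+v}=4v-6+\frac6{1+v}.$$
The last function is convex. At $v=2/3$ it has value $4/15$ and slope $46/25$, so its tangent there takes the value $22/25$ at $v=1$.

For $v\ge1/2$, therefore, $\eta$ is at least the piecewise linear function through the points

$$(1/2,\ 0),\qquad(2/3,\ 4/15),\qquad(1,\ 22/25).\tag{10}$$

Now write $q=1-p$ and

$$r=1-\Gamma=q-\frac{(1-q)^2}8=\frac{10q-1-q^2}8,\qquad \phi=d(1,p)=\sum_{i\ge2}\frac{q^i}i\ge\frac{3q^2}{6-4q}.\tag{11}$$

The last inequality holds because $1/i\ge\frac12(2/3)^{i-2}$ for $i\ge2$. Note that $0<r\le q<1$. Property (a) says that $\lambda\le\phi/r$.

**Case $p\le1/e$.** Take $\lambda=0.58$. The ratio $\phi/q$ increases with $q$, so $\phi/r\ge\phi/q\ge1/(e-1)>0.58$. This proves (a). Minimizing over $v>0$ gives

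$$\eta-sv\ge v\log(2v)-sv\ge-\tfrac12e^{s-1}=-\tfrac12e^{1.145}\,p>-1.58\,p.$$

Since $p+\lambda\Gamma\ge1.58\,p$, inequality (9) follows.

**Case $p>1/e$.** Take $\lambda=\phi/r$, so that (a) holds. Here $s>1$, so $v\log(2v)-sv$ decreases on $(0,1/2]$ to the value $-s/2$. It therefore suffices to check (9) when $(v,\eta)$ is one of the three points in (10).

Since $\log p=-q-\lambda r$, the left side of (9) equals

$$p-(1+p)v+\lambda\big(1-r+(r-\tfrac14)v\big)+\eta.$$

At the three points, the required inequalities become

$$\lambda\big(\tfrac74-r\big)\ge q,\qquad\lambda\big(\tfrac52-r\big)\ge q+\tfrac15,\qquad\lambda\ge\tfrac4{25}.$$

By (11), the first follows from $\frac{21}4q\ge(6-q)r$. For $q\ge3/4$ this is immediate from $r\le q$. For $q<3/4$ we have $6-q\ge21/4$, and hence

$$\tfrac{21}4q-(6-q)r\ \ge\ q^2-\tfrac34q+\tfrac{21}{32}(1-q)^2=\tfrac1{32}(53q^2-66q+21).$$

This is positive, since $66^2<4\cdot53\cdot21$.

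By (11), the second follows from $\frac{15}2q^2\ge r\big(\frac65+\frac{26}5q-q^2\big)$. Substituting for $r$ and multiplying by $40$ turns this into

$$6-34q+41q^2+76q^3-5q^4\ge0.$$

We have $76q^3-5q^4\ge64q^3\ge12q-2$, where the last step uses the tangent at $q=1/4$. So the polynomial is at least $41q^2-22q+4$. This is positive, since $22^2<4\cdot41\cdot4$.

For the third, $(5q-1)^2\ge0$ gives $\phi\ge q^2/2\ge(10q-1)/50\ge\frac4{25}r$. $\square$

*Proof of Theorem 2.* Both claims are linear in $h$, and $h$ is a non-negative combination of indicators of down-closed families. So let $h$ be the indicator of a non-empty down-closed family $\mathcal D$. Define

$$G_S(t)=\Pr\big(S^{(t)}\in\mathcal D\big),\qquad f(S)=\int_0^1G_S(t)\,dt.$$

The function $f$ is non-increasing and takes values in $(0,1]$. It equals $1$ exactly on $\mathcal D$.

Fix $S$ and $i\in S$, and let $a_i(t)=\Pr\big((S-i)^{(t)}+i\in\mathcal D\big)$. Then $G_S=(1-t)G_{S-i}+ta_i$ for each $i$, and $G_S'=\sum_{i\in S}(a_i-G_{S-i})$. Consequently $\sum_{i\in S}(G_{S-i}-G_S)=-tG_S'$. Integration by parts gives

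$$\sum_{i\in S}\big(f(S-i)-f(S)\big)=f(S)-h(S).\tag{12}$$

Let $p=\mathbb Ef(\mathbf Y_j)$, $\Gamma=p+p^2/8$ and $\psi=\frac34h+\frac14f$. We claim that

$$\mathbb E\,\psi(\mathbf X)\le\Gamma.\tag{13}$$

Since $\psi\le f\le1$, this is immediate if $p>\mathbb Ef(\mathbf X)$ or $\Gamma\ge1$. Otherwise, take $\lambda$ from Lemma 1. Every set $S$ then satisfies

$$d(f(S),p)-\sum_{i\in S}d\big(f(S),f(S-i)\big)\ge\lambda\,(\psi(S)-\Gamma).$$

For $S\in\mathcal D$ this is part (a), because $f(S)=f(S-i)=\psi(S)=1$. For $S\notin\mathcal D$ it is part (b) with $v=f(S)$ and $\delta_i=f(S-i)-f(S)$. These numbers lie in $[0,1-v]$, and they sum to $v$ by (12). Now set $S=\mathbf X$ and take expectations. By Theorem 1 the left side has non-positive expectation, which proves (13).

Finally, $y(t)=\mathbb E\,h(\mathbf Y_j^{(t)})$ takes values in $[0,1]$ and has integral $p$. Hence $\int_0^1t\,y(t)\,dt\ge\int_0^pt\,dt=p^2/2$, and the left side of (5) is at least $\Gamma$. The right side of (5) is $\mathbb E\psi(\mathbf X)$, so (5) follows from (13). The second claim follows from $\mathbb Eh(\mathbf X)\le\mathbb E\psi(\mathbf X)\le\Gamma\le\frac98p$. $\square$

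*Proof of Theorem 3.* For the first inequality, take expectations in (1) with $S=\mathbf S$ and with $O$ drawn independently from any distribution with marginals $\boldsymbol\mu$.

For the second, let $G(t)=\mathbb EF(\mathbf X^{(t)})$, so that $G(0)=0$. Differentiating the thinning probabilities gives

$$G'(t)=\mathbb E\sum_{j\in\mathbf X}F\big(j\mid(\mathbf X-j)^{(t)}\big)=\sum_{j:\,\mu_j>0}\mu_j\,\mathbb E\,F\big(j\mid\mathbf Y_j^{(t)}\big).$$

Apply (5) to $h=F(j\mid\cdot)$, multiply by $\mu_j$, and sum over $j$. This yields

$$\sum_j\mu_j\,\mathbb EF(j\mid\mathbf S)\le\int_0^1\Big(1+\frac t4\Big)G'(t)\,dt=\frac54G(1)-\frac14\int_0^1G(t)\,dt.$$

Adding $\mathbb EF(\mathbf S)=\frac34G(1)+\frac14\int_0^1G(t)\,dt$ leaves $2G(1)=2\,\mathbb EF(\mathbf X)$ on the right. $\square$

*Proof of Theorem 4.* Averaging (1) over $S=\mathbf S_1,\dots,\mathbf S_T$ shows that $F(X)-\boldsymbol\theta_T(X)\le\frac1T\sum_tF(\mathbf S_t)$ for every $X$. With (3), this gives $\log\mathcal Z(F)\le\mathcal R(\boldsymbol\theta_T)\le R$.

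Let $\boldsymbol\mu_t=\nabla A(\boldsymbol\theta_{t-1})$ and $\mathbf v_t=\boldsymbol\theta_t-\boldsymbol\theta_{t-1}=(\mathbf w_t-\boldsymbol\theta_{t-1})/t$. The entries of $\mathbf w_t$ and $\boldsymbol\theta_{t-1}$ lie in $[0,\Delta]$, so $|\mathbf v_t(X)|\le k\Delta/t$ on $\mathcal M$. Hoeffding's lemma gives

$$A(\boldsymbol\theta_t)-A(\boldsymbol\theta_{t-1})=\log\mathbb E_{X\sim\mathbb Q_{\boldsymbol\theta_{t-1}}}e^{\mathbf v_t(X)}\le\boldsymbol\mu_t^\top\mathbf v_t+\frac{k^2\Delta^2}{2t^2}.$$

After multiplying by $t$ and rearranging,

$$tA(\boldsymbol\theta_t)-(t-1)A(\boldsymbol\theta_{t-1})\le H(\boldsymbol\theta_{t-1})+\boldsymbol\mu_t^\top\mathbf w_t+\frac{k^2\Delta^2}{2t}.$$

Summing over $t$ yields

$$R\le\frac1T\sum_{t=1}^T\Big(H(\boldsymbol\theta_{t-1})+F(\mathbf S_t)+\boldsymbol\mu_t^\top\mathbf w_t\Big)+\delta_T.$$

Apply Theorem 3 to $\mathbb Q_{\boldsymbol\theta_{t-1}}$, conditionally on the first $t-1$ iterations. We get

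$$\mathbb E[R]\le\sup_{\boldsymbol\theta}\Big(H(\boldsymbol\theta)+2\,\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F]\Big)+\delta_T.$$

By (2) for the objective $2F$, the supremum is at most $\log\mathcal Z(2F)$. This proves (7). If $b$ is an indicator then $H\ge0$, so the supremum is also at most $2\sup_{\boldsymbol\theta}\mathcal L(\boldsymbol\theta)$. Since $\inf_{\boldsymbol\theta}\mathcal R(\boldsymbol\theta)\le\mathbb E[R]$, letting $T\to\infty$ proves (8). $\square$

*Proof of Corollary 1.* Choose $T$, polynomial in $n$, $\Delta$ and $1/\varepsilon$, with $\delta_T\le\varepsilon/3$. First suppose that the samples are exact. We always have $0\le R-A(\mathbf 0)\le2k\Delta$. By Markov's inequality, $R\le\mathbb E[R]+\varepsilon/3$ with probability at least $\varepsilon/(6k\Delta+\varepsilon)$. So among polynomially many independent runs, one has $R\le\log\mathcal Z(2F)+2\varepsilon/3$ with probability at least $11/12$.

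For $\boldsymbol\theta\in[0,\Delta]^n$, the algorithms of [14] sample from $\mathbb Q_{\boldsymbol\theta}$ to any inverse-polynomial total variation error. They also estimate $A(\boldsymbol\theta)$ to any inverse-polynomial additive error with high probability. Both run in time polynomial in $n$, $\Delta$ and the inverse error.

Choose the sampling errors so that they sum to at most $1/12$ over all runs. Estimate each $A(\boldsymbol\theta_T)$ within $\varepsilon/6$, with total failure probability at most $1/12$, and add $\varepsilon/6$ to the estimate. Each run then reports a value in $[R,R+\varepsilon/3]$. Return the smallest reported value together with its parameter vector. The three failure probabilities sum to at most $1/4$. $\square$
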